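\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{The cost of local adaptivity in the functional singular value decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The functional singular value decomposition (FSVD) with free-knot splines has two aims: to reduce a surface to a few curves, and to follow the sharp local features of those curves. We determine how well this can be done, and at what computational cost. For surfaces with Besov sections and polynomially decaying eigenvalues we find the minimax rate up to a logarithm, and show that no linear smoother attains it. We construct an adaptive polynomial-time estimator whose rate exponent is the best possible in polynomial time, if the planted clique conjecture holds. For spatially inhomogeneous surfaces this exponent is strictly worse than the minimax one whenever the eigenvalue decay is informative. For surfaces of finite order we find the entire trade-off between accuracy and the time spent searching for knots, with a lower bound that rests on a standard conjecture about sparse principal components. When the sections have bounded variation, the squared-error rates are $n^{-1/3}$ for linear smoothers, $n^{-3/5}$ in polynomial time, and $n^{-(3+\theta)/5}$ in time about $\exp(n^{\theta})$, up to the minimax rate $n^{-2/3}$.
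\end{abstract}

\section{Introduction}

Many surfaces met in applications are smooth except near a few values of each variable. A table of mortality rates by age and year is a typical case: it changes abruptly in infancy, in adolescence and in times of war. Gervini (2012) proposed to estimate such a surface through its functional singular value decomposition,
\begin{equation}
\mu(s,t)=\sum_{k\geq1}\lambda_k^{1/2}\phi_k(s)\psi_k(t),\label{eq:fsvd}
\end{equation}
fitting the eigenfunctions by splines whose knots are added greedily. The hope is that truncating (\ref{eq:fsvd}) makes the problem essentially univariate, while the free knots protect the local features. In his simulations the method usually beat tensor-product splines when the order was right, and usually lost when a small component was left out. The accompanying theory gives consistency in a fixed spline space. It leaves open how large the gain over tensor-product splines can be, how the gain depends on the small eigenvalues, and whether a fast search for knots can deliver it.

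We answer these questions in the Gaussian white noise model. The hope is statistically justified: for surfaces of finite order, free knots attain the univariate rate. But the search for knots cannot be made cheap. Under the planted clique conjecture, every polynomial-time estimator loses a power of the sample size, even if $\mu$ is known to be a single product of two functions of bounded variation. We identify this power for surfaces of finite and of infinite order. We also show that a greedy search adding $T$ basis functions at a time improves steadily with $T$. For surfaces of finite order it covers the whole range between the polynomial-time rate and the minimax rate, and it is conditionally optimal at every point of that range.

The two ingredients of the method are well understood separately. Linear smoothers are suboptimal under inhomogeneous smoothness (Donoho and Johnstone, 1998; Sadhanala et al., 2021). Smoothed singular value decompositions were studied by Huang et al.~(2009), and minimax rates that combine low rank with homogeneous smoothness were obtained by Koltchinskii and Rangel (2013) and Chhor et al.~(2024). The latter attain their rates in polynomial time. For the two ingredients together, the closest work we know is that of Yang et al.~(2016), on low-rank matrices supported on a small submatrix. Their guarantees require nonzero singular values that are comparable and large, which excludes the faint components that determine our rates. Our classes also allow each section of the surface to have its own singularities.

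Computational barriers for sparse matrices go back to Berthet and Rigollet (2013) and Ma and Wu (2015), and subexponential algorithms for a single sparse component were given by Ding et al.~(2024) and Holtzman et al.~(2020). We borrow from this literature at the points indicated below. Nonparametric barriers are known for graphons and tensors with latent design points (Luo and Gao, 2023; Lee and Wang, 2023); here the design is known.

Section \ref{sec:minimax} gives the minimax rates, Section \ref{sec:est} the free-knot estimator, and Section \ref{sec:limits} the computational lower bounds. Section \ref{sec:ex} works out the case of bounded variation. All proofs are in the Appendix.

\section{Minimax rates for the decomposition\label{sec:minimax}}

Fix a spline order $d\geq1$, and let $e_1,e_2,\ldots$ be the orthonormal basis of $L^2[0,1]$ of Alpert (1993). Its first $d2^l$ elements span the piecewise polynomials of degree less than $d$ on the dyadic intervals of length $2^{-l}$. The next $d2^l$ elements form level $l$, and $d$ of them are supported on each such interval. For $d=1$ this is the Haar basis. A combination of $r$ basis functions is a spline with at most $3r$ distinct knots, which may be repeated. We observe
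\begin{equation}
Y_{ij}=M_{ij}+n^{-1/2}Z_{ij},\qquad M_{ij}=\iint\mu(s,t)e_i(s)e_j(t)\,\mathrm{d}s\,\mathrm{d}t,\label{eq:model}
\end{equation}
where the $Z_{ij}$s are independent $N(0,1)$. This is the usual idealization of the mean-plus-error model on a fine grid, with $n\geq2$ the total number of measurements of unit variance.

Let
\[
1\leq q\leq2,\qquad \delta=1/q-1/2,\qquad 0<\alpha\leq d,\qquad \alpha\geq2\delta .
\]
The last condition always holds when $\alpha\geq1$. With $\Delta_h^d$ the $d$th difference operator, define the Besov norm
\[
\|f\|_{\alpha,q}=\|f\|_{L^q}+\sup_{0<h<1/d}h^{-\alpha}\|\Delta_h^df\|_{L^q[0,1-dh]}.
\]
Smaller values of $q$ allow sharper local features. We assume that the sections of $\mu$ are smooth in mean square,
\begin{equation}
\int\|\mu(\cdot,t)\|_{\alpha,q}^2\,\mathrm{d}t\leq1,\qquad\int\|\mu(s,\cdot)\|_{\alpha,q}^2\,\mathrm{d}s\leq1,\label{eq:sections}
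\end{equation}
and that, for some $\gamma\geq\alpha$,
\begin{equation}
\sum_{k>p}\lambda_k\leq p^{-2\gamma}\quad\text{for all }p\geq1.\label{eq:decay}
\end{equation}
The value $\gamma=\infty$ will mean instead that (\ref{eq:fsvd}) has at most $p_0$ terms, for a fixed $p_0\geq1$. Let $\F$ be the class of these surfaces. Condition (\ref{eq:sections}) implies that all the curves $\lambda_k^{1/2}\phi_k$ and $\lambda_k^{1/2}\psi_k$ have Besov norm at most one, and for a single product it says exactly that. No separation of the eigenvalues is assumed.

Write $R(\hat\mu,\F)=\sup_{\mu\in\F}\E\|\hat\mu-\mu\|^2$, with the norm of $L^2([0,1]^2)$. We say that $\hat\mu$ attains the exponent $\rho$ if $R(\hat\mu,\F)\leq n^{-\rho+o(1)}$. Constants $C$ depend only on $d,\alpha,q,\gamma$ and $p_0$.

\begin{theorem}
\label{thm:minimax}Let
\[
\rho_*=\frac{2\alpha}{1+2\alpha+\alpha/\gamma},\qquad\rho_L=\frac{\alpha-\delta}{1+\alpha-\delta}.
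\]
Then $C^{-1}n^{-\rho_*}\leq\inf_{\hat\mu}R(\hat\mu,\F)\leq Cn^{-\rho_*}\log n$. The infimum over linear estimators is of exact order $n^{-\rho_L}$.
\end{theorem}

As $\gamma$ goes from $\alpha$ to infinity, $\rho_*$ goes from the bivariate exponent $\alpha/(1+\alpha)$ to the univariate exponent $2\alpha/(1+2\alpha)$. Tensor-product splines with nonrandom knots and smoothing parameters are linear, so they gain nothing from (\ref{eq:decay}).

It matters that the sections are controlled in mean square. Let $\B$ be the class obtained when (\ref{eq:sections}) is replaced by an ordinary bivariate Besov ball: $\|\mu\|_{L^q}\leq1$, and the $d$th differences of step $h$ in either variable have bivariate $L^q$ norm at most $h^\alpha$. Then $\F\subseteq\B$. For integers $p\leq K\leq m$, the \emph{thresholding estimator} takes the best rank-$p$ approximation of $(Y_{ij})_{i,j\leq K}$, soft-thresholds the other $Y_{ij}$s with $i,j\leq m$ at $(2\log m^2)^{1/2}$ times the noise level, and discards the rest.

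\begin{theorem}
\label{thm:besov}Suppose $\alpha>2\delta$, and let
\[
\rho_B=\frac{2(\alpha-\delta)}{1+2(\alpha-\delta)+(\alpha-2\delta)/\gamma}.
\]
Then $C^{-1}n^{-\rho_B}\leq\inf_{\hat\mu}R(\hat\mu,\B)\leq Cn^{-\rho_B}\log^3n$. The upper bound is attained in polynomial time by a thresholding estimator.
\end{theorem}

For $q<2$, then, the univariate rate is out of reach on $\B$ even for a single product. On $\F$ it can be reached, but the estimator behind Theorem \ref{thm:minimax} searches over all configurations of knots.

\section{Free-knot estimation of the components\label{sec:est}}

We count arithmetic operations, elementary functions and normal or uniform draws at unit cost, as is customary in this area (Brennan et al., 2018). An estimator reads a finite square array $(Y_{ij})_{i,j\leq m}$ and returns a finite square array of coefficients. Singular value decompositions are treated as polynomial-time operations; computing them to inverse-polynomial accuracy changes none of our bounds.

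By adding artificial noise we can turn $Y$ into four independent arrays $Y^{(1)},\ldots,Y^{(4)}$ with mean $M$ and noise level $\varepsilon=2n^{-1/2}$. It suffices to put $Y^{(l)}=Y+\varepsilon(Z_l-\bar Z)$, where $Z_1,\ldots,Z_4$ are new standard normal arrays with average $\bar Z$.

The basic operation is \emph{$T$-selection} of the rows of a matrix $X$. At each step we find the set of $T$ remaining rows whose submatrix has the largest operator norm, select those rows and remove them; if fewer than $T$ remain, we take them all. We stop when at least $r$ rows have been selected or none is left. The squared operator norm is the maximum of the Rayleigh quotient of the kernel $XX^\top$ over the corresponding spline space. So this is a block variant of the knot criterion of Gervini (2012). For $T=1$ it reduces to the screening of Johnstone and Lu (2009) and Yang et al.~(2016). The idea of paying for accuracy with larger subsets comes from Ding et al.~(2024).

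Given integers $p$, $K$ and $T$, put $r=\lceil K\log^2n\rceil$ and $m=K2^{\lceil\log_2K\rceil}$, and write $[K]=\{1,\ldots,K\}$. The \emph{free-knot estimator} is computed in three steps.

\begin{enumerate}
\item For $N=K,2K,4K,\ldots,m/2$, apply $\lceil TK/N\rceil$-selection to the submatrix of $Y^{(1)}$ with rows in $(N,2N]$ and columns in $[2N]$. Let $I_1$ be the set of all rows selected. The same procedure on the transpose gives a set $J_1$ of columns.

\item Apply $T$-selection to the submatrix of $Y^{(2)}$ with rows in $(K,m]$ and columns in $J_1$, obtaining rows $I_2$. The same procedure on the transpose, with $I_1$ in place of $J_1$, gives columns $J_2$.

\item Let $I=[K]\cup I_1\cup I_2$ and $J=[K]\cup J_1\cup J_2$. Estimate $M$ by the best rank-$p$ approximation of $Y^{(3)}$ on $I\times J$, and by zero elsewhere.
\end{enumerate}

The result has the form $\sum_{k\leq p}\hat\lambda_k^{1/2}\hat\phi_k(s)\hat\psi_k(t)$, with orthonormal free-knot splines as components. The kernels that guide the search are not computed from the raw data. The first step limits the resolution in the other variable, and the second step uses only the basis functions already found for that variable.

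For $\theta\geq0$ define
\begin{equation}
\rho_\theta=\frac{2\alpha-\delta+\delta\theta}{1+(2\alpha-\delta)\{1+1/(2\gamma)\}},\label{eq:rhotheta}
\end{equation}
and call $\theta$ \emph{admissible} if $\theta+\rho_\theta\{1+3/(2\gamma)\}\leq1$. Zero is admissible exactly when $\gamma\geq2\alpha-\delta$. If $\gamma=\infty$, the admissible range is $0\leq\theta\leq1/(1+2\alpha)$, and $\rho_\theta=\rho_*$ at its right end. Finally, let
\[
\rho_P=\begin{cases}\rho_B,&\alpha\leq\gamma\leq2\alpha-\delta,\\ \rho_0,&\gamma\geq2\alpha-\delta.\end{cases}
\]
The two expressions agree at $\gamma=2\alpha-\delta$.

\begin{theorem}
\label{thm:upper}(a) For every admissible $\theta$, the free-knot estimator with $T=\lceil n^\theta\rceil$ and suitable $p$ and $K$ runs in time $\exp(Cn^\theta\log n)$ and satisfies $R(\hat\mu,\F)\leq Cn^{-\rho_\theta}\log^3n$.

(b) There is a polynomial-time estimator, not depending on $\alpha$, $q$, $\gamma$ or $p_0$, with $R(\hat\mu,\F)\leq Cn^{-\rho_P}\log^3n$ for all the classes $\F$.
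\end{theorem}

The estimator in (b) uses $Y^{(4)}$ as a validation sample to choose $p$ and $K$, and to choose between free knots and thresholding.

\section{Computational limits\label{sec:limits}}

If $q=2$ or $\gamma=\alpha$, then $\rho_P=\rho_*$. In all other cases
\[
\rho_L<\rho_P<\rho_*.
\]
To show that the second gap is not a defect of our algorithm we need a hardness assumption. We use two established conjectures, both unproved. A test is called consistent if both error probabilities tend to zero as $N\to\infty$.

\begin{description}
\item[(PC)] Let $k=\lfloor N^\beta\rfloor$ with $0<\beta<1/2$. No randomized polynomial-time test consistently distinguishes the random graph $G(2N,1/2)$ from the same graph with a clique planted on $2k$ uniformly chosen vertices.

\item[(SP)] Let $k=\lfloor N^\beta\rfloor$ and $a^2=N^{-\omega}$, with $0<\beta<1$, $\omega>0$ and $2\beta-\omega<1$. Let $x\in\mathbb{R}^{2N}$ have independent entries, each a random sign with probability $k/N$ and zero otherwise. If $\omega'<\omega$, no randomized test running in time $\exp(N^{\omega'})$ consistently distinguishes $(ax_ix_j+Z_{ij})_{i<j}$ from the standard normal array $(Z_{ij})_{i<j}$.
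\end{description}

The first is a weak form of the planted clique conjecture. The second says that the known subexponential algorithms for sparse principal components are essentially optimal below the spectral threshold. It was put forward by Ding et al.~(2024), who proved its analogue for low-degree polynomial tests.

\begin{theorem}
\label{thm:hard}(a) Under (PC), no randomized polynomial-time estimator attains an exponent larger than $\rho_P$ on $\F$.

(b) Under (SP), if $\theta$ is admissible, no randomized estimator running in time $\exp(n^{\theta+o(1)})$ attains an exponent larger than $\rho_\theta$ on $\F$.
\end{theorem}

Both parts of Theorem \ref{thm:upper} are therefore sharp in the exponent. For surfaces of finite order, $\rho_P$ is the univariate exponent for smoothness $\alpha-\delta/2$, and when $q<2$ the full smoothness $\alpha$ costs time $\exp(n^{1/(1+2\alpha)+o(1)})$. This is the cost of trying every set of about $n^{1/(1+2\alpha)}$ knots. Theorem \ref{thm:hard} is the only conditional result in the article. For finite $\gamma$ and inadmissible $\theta>0$, we do not determine the trade-off.

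\section{Example: sections of bounded variation\label{sec:ex}}

Take $d=\alpha=q=1$. Then $\|f\|_{1,1}$ is the $L^1$ norm of $f$ plus its total variation, so the sections may have jumps, and the estimated components are step functions. The exponents become
\[
\rho_L=\frac13,\qquad\rho_P=\max\left(\frac12,\frac{6\gamma}{10\gamma+3}\right),\qquad\rho_*=\frac{2\gamma}{3\gamma+1}.
\]
Table \ref{tab:bv} lists some values. For $1<\gamma\leq3/2$, faster decay of the eigenvalues improves the minimax rate but does nothing for polynomial-time estimators. Beyond $3/2$ they collect part of the gain. For $\gamma=\infty$, formula (\ref{eq:rhotheta}) reads $\rho_\theta=(3+\theta)/5$ for $0\leq\theta\leq1/3$.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\hline
$\gamma$ & Linear & Polynomial time & Unrestricted\\ \hline
$1$ & $1/3$ & $1/2$ & $1/2$\\
$3/2$ & $1/3$ & $1/2$ & $6/11$\\
$3$ & $1/3$ & $6/11$ & $3/5$\\
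$\infty$ & $1/3$ & $3/5$ & $2/3$\\ \hline
\end{tabular}
\caption{Best exponents for sections of bounded variation. Optimality in the polynomial-time column assumes (PC).}
\label{tab:bv}
\end{table}

These are worst-case rates, and the difficult surfaces change with $n$. For $\gamma=\infty$ they consist of one faint component. Each of its two factors has about $n^{1/5}$ bumps, placed among about $n^{2/5}$ possible positions. Its eigenvalue is close to $n^{-3/5}$, far above the minimax risk $n^{-2/3}$. An exhaustive search for knots recovers such a component with vanishing relative error, whereas under (PC) no polynomial-time method can reliably tell that it is there.

\appendix

\section{Appendix}

For a matrix $A$, $\|A\|$ is the Frobenius norm, $\|A\|_{\op}$ the operator norm, $\|A\|_q$ the entrywise $\ell^q$ norm, $A_{\cdot j}$ the $j$th column and $A_{(p)}$ a best rank-$p$ approximation. It is enough to consider large $n$.

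\medskip\noindent\textbf{Scales.} With an exponent $\rho$ we associate
\[
\eta=n^{-\rho/2},\qquad p=\eta^{-1/\gamma},\qquad K=n\eta^2/p=n^\kappa,\qquad\kappa=1-\rho-\rho/(2\gamma).
\]
Put $c=K$ when working with $\rho_*$, $c=p$ when working with $\rho_B$, and $c=(KT)^{1/2}$ with $T=n^\theta$ when working with an admissible $\rho_\theta$. In each case the definition of $\rho$ amounts to the first identity in
\begin{equation}
K^{-(\alpha-\delta)}c^{-\delta}=\eta,\qquad pK/n=\eta^2.\label{eq:scales}
\end{equation}
Admissibility means $p^2T\leq K$. For $\rho_B$ we have $\kappa=\rho(1-\delta/\gamma)/\{2(\alpha-\delta)\}\geq\rho/(2\alpha)$, and $p^2\geq K$ exactly when $\gamma\leq2\alpha-\delta$. In all three cases $0<\kappa<1$, $p\leq K$ and $c\leq K$.

In the upper bounds we round $p,K,T,c$ up to integers, and take $p=p_0$ if $\gamma=\infty$. These relations then hold up to constant factors, and by (\ref{eq:decay}) every submatrix $A$ of $M$ satisfies $\|A-A_{(p)}\|\leq\eta$.

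\medskip\noindent\textbf{Coefficients.} If the $c$ entries of largest modulus are removed from a sequence $y$, the others are at most $c^{-1/q}\|y\|_q$. The remainder $y'$ therefore satisfies
\begin{equation}
\|y'\|_2\leq c^{-\delta}\|y\|_q.\label{eq:stechkin}
\end{equation}

Whitney's inequality in averaged form (DeVore and Lorentz, 1993, ch.~6) says that on any interval $Q$ there is a polynomial $P$ of degree less than $d$ with
\[
\int_Q|f-P|^q\leq\frac{C}{|Q|}\int_0^{|Q|/d}\int_{\{s:\,s,s+dh\in Q\}}|\Delta_h^df(s)|^q\,\mathrm{d}s\,\mathrm{d}h.
\]
A basis function of level $l$ is orthogonal to these polynomials, and its norm in the dual of $L^q$ is at most $C2^{l\delta}$. Hence
\begin{equation}
\sum_{i\text{ of level }l}|\langle f,e_i\rangle|^q\leq C2^{l\delta q}\,2^l\int_0^{2^{-l}/d}\|\Delta_h^df\|_{L^q}^q\,\mathrm{d}h.\label{eq:whitney}
\end{equation}
Since $\alpha>\delta$, the coefficients of $f$ with $i>N$ have $\ell^q$ norm, and so also $\ell^2$ norm, at most $CN^{-(\alpha-\delta)}\|f\|_{\alpha,q}$. For $\mu\in\F$ this gives $\|\mu\|\leq C$. It also shows that discarding the $M_{ij}$s outside $[m]^2$ causes an error of norm at most $Cm^{-(\alpha-\delta)}$. If $m\geq K^2$ this is at most $C\eta$, by (\ref{eq:scales}), $c\leq K$ and $\alpha\geq2\delta$. On $\F$ we may thus regard $M$ as an $m\times m$ matrix, with $K^2\leq m\leq2K^2$.

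The $j$th column of $M$ is the coefficient sequence of $\int\mu(\cdot,t)e_j(t)\mathrm{d}t$. By the Minkowski and Cauchy--Schwarz inequalities, the squared Besov norm of this function is at most the integral of $\|\mu(\cdot,t)\|_{\alpha,q}^2$ over the support of $e_j$. Each $t$ lies in at most $C\log m$ of the supports with $j\leq m$. Therefore, for $\mu\in\F$,
\begin{equation}
\sum_{j\leq m}\|(M_{ij})_{i>N}\|_q^2\leq CN^{-2(\alpha-\delta)}\log n,\label{eq:columns}
\end{equation}
and the same holds for $M^\top$.

\medskip\noindent\textbf{Least squares.} Let $X=A+\varepsilon Z$, let $\hat A$ minimize $\|X-A'\|$ over $A'\in\mathcal{A}$, and let $A_0\in\mathcal{A}$. Expanding $\|X-\hat A\|^2\leq\|X-A_0\|^2$ and using the triangle inequality, we get
\begin{equation}
\|\hat A-A\|\leq\|A_0-A\|+2\varepsilon W,\qquad W=\sup_{A'\in\mathcal{A}\setminus\{A_0\}}\frac{|\langle Z,A'-A_0\rangle|}{\|A'-A_0\|}.\label{eq:ls}
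\end{equation}
If $\mathcal{A}$ is contained in a union of $L$ subspaces of dimension at most $D$, chi-square tail bounds give $\E W^2\leq C(D+1+\log L)$. If $\mathcal{A}$ consists of the matrices on $I\times J$ of rank at most $p$, then $\E W^2\leq2p\,\E\|Z\|_{\op}^2\leq Cp(|I|+|J|)$.

\medskip\noindent\textbf{Test surfaces.} Let $g(s)$ be proportional to $s^d(1-s)^d$ on $[0,1]$ and zero elsewhere, with unit $L^2$ norm. The functions $g_i(s)=N^{1/2}g(Ns-i+1)$, $i\in[N]$, are orthonormal and have disjoint supports. For $f=\sum y_ig_i$ we have $\|f\|_{L^q}\leq CN^{-\delta}\|y\|_q$ and $\|f^{(d)}\|_{L^q}\leq CN^{d-\delta}\|y\|_q$, so
\begin{equation}
\|\Delta_h^df\|_{L^q}\leq C\min\{1,(Nh)^d\}N^{-\delta}\|y\|_q\leq Ch^\alpha N^{\alpha-\delta}\|y\|_q.\label{eq:bump}
\end{equation}
For an $N\times N$ matrix $A$ put $\mu_A(s,t)=\sum A_{ij}g_i(s)g_j(t)$. This surface has the same nonzero singular values as $A$, and
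\begin{equation}
\int\|\mu_A(\cdot,t)\|_{\alpha,q}^2\,\mathrm{d}t\leq CN^{2(\alpha-\delta)}\sum_j\|A_{\cdot j}\|_q^2.\label{eq:bump2}
\end{equation}
A vector with at most $c$ nonzero entries has $\|y\|_q\leq c^\delta\|y\|_2$. So (\ref{eq:scales}) yields the following criterion, for a small constant $c_0\leq1$.

\begin{description}
\item[(M)] If $N\leq K$, $A$ has rank at most $p$, each row and column of $A$ has at most $c$ nonzero entries, and $\|A\|\leq c_0\eta$, then $\mu_A\in\F$.
\end{description}
Here (\ref{eq:decay}) holds because each tail of order less than $p$ is at most $\eta^2=p^{-2\gamma}$ and the other tails vanish. When $\gamma=\infty$ we have $p=1$.

\subsection{Proof of Theorem 1}

\emph{Upper bound.} We use the scales of $\rho_*$, so $K^{-\alpha}\leq\eta$. Let $\mathcal{D}$ be the set of vectors in $\mathbb{R}^m$ with at most $2K$ nonzero entries, all of them multiples of $n^{-3}$ in $[-n,n]$. Then $\log|\mathcal{D}|\leq CK\log n$. Let $\mathcal{A}$ be the set of matrices $PAQ$, where $A$ is arbitrary and $P,Q$ are orthogonal projections onto spans of at most $2p$ elements of $\mathcal{D}$. The estimator minimizes the distance to $Y$ over $\mathcal{A}$.

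In each column of $M$, keep the first $K$ entries and the $K$ largest of the others, and round them. This gives a matrix $S$ with columns in $\mathcal{D}$. By (\ref{eq:stechkin}) and (\ref{eq:columns}), $\|M-S\|^2\leq C\eta^2\log n$, and hence $\|S-S_{(p)}\|^2\leq C\eta^2\log n$. By Theorem 1.1 of Guruswami and Sinop (2012), any matrix $S$ has a set of at most $2p$ columns such that the projection $P$ onto their span satisfies $\|S-PS\|^2\leq2\|S-S_{(p)}\|^2$. Thus $\|M-PM\|^2\leq C\eta^2\log n$. The same argument for the rows gives $Q$, and
\[
\|M-PMQ\|\leq\|M-PM\|+\|M-MQ\|\leq C\eta(\log n)^{1/2}.
\]
The set $\mathcal{A}$ is a union of at most $\exp(CpK\log n)$ subspaces of dimension at most $4p^2$. By (\ref{eq:ls}), the risk is at most $C(\eta^2+pK/n)\log n\leq C\eta^2\log n$.

\emph{Lower bound.} Let $N$ and $p'$ be the largest powers of two not exceeding $K$ and $p$. Split $[N]$ into $p'$ equal groups of columns. Consider the matrices with entries $\pm c_0\eta/N$ in which each row has a constant sign on each group. They satisfy (M). They form a hypercube with $Np'$ orthogonal directions, and the amplitude in each direction is $c_0\eta(Np')^{-1/2}\leq2n^{-1/2}$. Under independent uniform signs, the Bayes risk in each direction is at least a constant times the squared amplitude. The total is at least $\eta^2/C$.

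\emph{Linear estimators.} Let $N=\lfloor n^{1/\{2(1+\alpha-\delta)\}}\rfloor$. Keeping the $Y_{ij}$s in $[N]^2$ gives risk at most $CN^{-2(\alpha-\delta)}+N^2/n\leq Cn^{-\rho_L}$. Conversely, by (\ref{eq:bump2}) the class $\F$ contains the $2N^2$ surfaces $\pm b\,g_i\otimes g_j$, with $b=c_0N^{-(\alpha-\delta)}$. Let $h_{ij}$ be the diagonal coefficient of a linear estimator in the direction $g_i\otimes g_j$. Adding squared bias and variance, its average risk over these surfaces is at least
\[
\sum_{i,j\leq N}\left\{\frac{b^2}{N^2}(1-h_{ij})^2+\frac{h_{ij}^2}{n}\right\}\geq\frac12\min\left(b^2,\frac{N^2}{n}\right)\geq C^{-1}n^{-\rho_L}.\quad\blacksquare
\]

\subsection{Proof of Theorem 2}

We use the scales of $\rho_B$, so $c=p$. Let $\mu\in\B$. If $e_j$ has level $l$, H\"older's inequality bounds $|M_{ij}|^q$ by $C2^{l\delta q}$ times the integral of $|\langle\mu(\cdot,t),e_i\rangle|^q$ over the support of $e_j$; the first $d$ functions are treated like level zero. Sum over $j\leq2N$ and $N<i\leq2N$, and integrate (\ref{eq:whitney}) in $t$. The sum of $2^{l\delta q}$ over the levels involved is at most $CN^{\delta q}$ if $q<2$, and at most $C\log N$ if $q=2$. By symmetry, the entries in the shell $N<\max(i,j)\leq2N$ have $\ell^q$ norm at most
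\begin{equation}
CN^{2\delta-\alpha}(\log N)^{1/2}.\label{eq:shell}
\end{equation}

Take $m\geq K$ to be a fixed power of $n$ with $m^{2\delta-\alpha}\leq\eta$. By (\ref{eq:shell}), the entries outside $[m]^2$ have squared norm at most $C\eta^2\log n$. The block $[K]^2$ contributes at most $C\eta^2$ to the risk, by (\ref{eq:ls}). The rest is covered by at most $C\log n$ shells with $N\geq K$. Separating the $pK$ largest entries of a shell and using (\ref{eq:stechkin}), we get
\[
\sum_{\text{shell}}\min(M_{ij}^2,1/n)\leq pK/n+C(pK)^{-2\delta}K^{2(2\delta-\alpha)}\log n\leq C\eta^2\log n.
\]
Soft thresholding of at most $D$ coefficients at $\sigma(2\log D)^{1/2}$, where $\sigma$ is the noise level, has risk at most $(2\log D+1)\{\sigma^2+\sum\min(M_{ij}^2,\sigma^2)\}$ (Donoho and Johnstone, 1994). With $D=m^2$, the upper bound follows.

For the lower bound let $N=\lfloor K\rfloor$, and let $A$ have arbitrary entries $\pm c_1n^{-1/2}$ in its first $\lfloor p\rfloor$ columns and zeros elsewhere. Then $A$ has rank at most $p$, $\|A\|\leq c_1\eta$ and $\|A\|_q\leq(pN)^\delta\|A\|$. By (\ref{eq:bump}), the $d$th differences of $\mu_A$ in either variable have $L^q$ norm at most
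\[
Ch^\alpha N^{\alpha-2\delta}\|A\|_q\leq Cc_1h^\alpha K^{\alpha-\delta}p^\delta\eta=Cc_1h^\alpha .
\]
So $\mu_A\in\B$ for small $c_1$. This hypercube has Bayes risk at least $pK/(Cn)=\eta^2/C$. $\blacksquare$

\bigskip

\textbf{Remark.} The strict inequality $\alpha>2\delta$ was used only to discard the entries outside $[m]^2$. On $\F$ the upper bound therefore holds for $\alpha\geq2\delta$, with $m=K^2$.

\subsection{Proof of Theorem 3}

The key fact is that a nearly low-rank matrix with nearly sparse columns cannot be large unless some $T$ of its rows have a large operator norm. In the two lemmas $p$, $c$ and $T$ are arbitrary positive integers.

\begin{lemma}
\label{lem:key}Suppose that $\|A-A_{(p)}\|\leq\eta$, that $\sum_j\|A_{\cdot j}\|_q^2\leq R^2$, and that every submatrix formed by at most $T$ rows of $A$ has squared operator norm at most $\Lambda$. Then
\[
\|A\|\leq\eta+Rc^{-\delta}+(p\lceil c/T\rceil\Lambda)^{1/2}.
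\]
\end{lemma}

\noindent\emph{Proof.} Let $S$ keep the $c$ largest entries of each column of $A$, so that $\|A-S\|\leq Rc^{-\delta}$. Each column of $S$ is a sum of $\lceil c/T\rceil$ vectors with disjoint supports of size at most $T$. Hence $\|A^\top S_{\cdot j}\|_2^2\leq\lceil c/T\rceil\Lambda\|S_{\cdot j}\|_2^2$, and $\|A^\top S\|^2\leq\lceil c/T\rceil\Lambda\|A\|^2$. Write $A_{(p)}=AQ$, with $Q$ an orthogonal projection of rank at most $p$. Then
\begin{align*}
\|A\|^2&=\langle A-AQ,A\rangle+\langle AQ,A-S\rangle+\langle Q,A^\top S\rangle\\
&\leq\eta\|A\|+Rc^{-\delta}\|A\|+p^{1/2}\|A^\top S\|.\quad\blacksquare
\end{align*}

\begin{lemma}
\label{lem:greedy}Let $A$ have at most $2n^2$ rows and $\nu$ columns. Suppose that $\|A\|\leq C$, $\|A-A_{(p)}\|\leq\eta$, $\sum_j\|A_{\cdot j}\|_q^2\leq R^2$ and $T\leq c$. Apply $T$-selection to $X=A+\varepsilon Z$, and let $A'$ consist of the unselected rows of $A$. Then
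\[
\E\|A'\|^2\leq C\left[\eta^2+R^2c^{-2\delta}+pc\{1+(\nu/T)^{1/2}\}\frac{\log n}{n}+\exp\left(-\frac{r}{18pc}\right)\right].
\]
\end{lemma}

\noindent\emph{Proof.} For a set $U$ of at most $T$ rows, let $Q_U$ be the projection onto the row space of $A_U$. For a unit vector $u$,
\[
\left|\,\|X_U^\top u\|_2^2-\nu\varepsilon^2-\|A_U^\top u\|_2^2\,\right|\leq\tfrac12\|A_U^\top u\|_2^2+2\varepsilon^2\|Z_UQ_U\|_{\op}^2+\varepsilon^2\|Z_UZ_U^\top-\nu\,\mathrm{Id}\|_{\op}.
\]
A standard normal matrix $G$ with at most $T$ rows and $\nu$ columns satisfies $\|GG^\top-\nu\,\mathrm{Id}\|_{\op}\leq C[\{\nu(T+y)\}^{1/2}+T+y]$ with probability at least $1-2e^{-y}$ (Vershynin, 2018, Theorem 4.6.1). Apply this with $y=CT\log n$ to each $Z_U$, and to its restriction to the range of $Q_U$, which has dimension at most $T$. With probability at least $1-1/n$ we then have, for all $U$,
\begin{equation}
\tfrac12\|A_U\|_{\op}^2-\tau\leq\|X_U\|_{\op}^2-\nu\varepsilon^2\leq\tfrac32\|A_U\|_{\op}^2+\tau,\label{eq:good}
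\end{equation}
where $\tau=C\{(\nu T)^{1/2}+T\}(\log n)/n$. The complementary event contributes at most $C/n$.

Assume (\ref{eq:good}). After $k$ steps, let $w_k$ be the squared norm of the remaining rows of $A$, and let $\Lambda_k$ be the largest $\|A_U\|_{\op}^2$ among them. The hypotheses of Lemma \ref{lem:key} pass to submatrices, so with $H=p\lceil c/T\rceil$,
\[
w_k\leq3\eta^2+3R^2c^{-2\delta}+3H\Lambda_k.
\]
By (\ref{eq:good}), the next set $U$ selected has $\|A_U\|^2\geq\|A_U\|_{\op}^2\geq(\Lambda_k-4\tau)/3$. Putting $\bar w=3\eta^2+3R^2c^{-2\delta}+12H\tau$, we obtain
\[
w_{k+1}-\bar w\leq\left(1-\frac1{9H}\right)(w_k-\bar w).
\]
Unless all rows are selected, there are at least $r/T$ steps. Since $HT\leq2pc$, the lemma follows. $\blacksquare$

\medskip

\emph{Part (a).} We use the scales of $\rho_\theta$. Admissibility gives $T\leq c$ and $pc\leq CK$. The exponential term in Lemma \ref{lem:greedy} is then at most $\exp(-C^{-1}\log^2n)$, for this $c$ or any smaller one, and can be ignored.

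Consider the rectangle of Step 1 with $N=LK$. We apply Lemma \ref{lem:greedy} with $T_N=\lceil T/L\rceil$, $c_N=\lceil c/L\rceil$ and $\nu=2N$. By (\ref{eq:columns}) we can take $R^2=CN^{-2(\alpha-\delta)}\log n$, and then
\[
R^2c_N^{-2\delta}\leq C\eta^2L^{-2(\alpha-2\delta)}\log n\leq C\eta^2\log n.
\]
If $L>c$, then $c_N=1$ and the whole rectangle has squared norm at most $R^2\leq C\eta^2\log n$. If $L\leq c$, then $c_N\leq2c/L$ and $T_N\geq T/L$, so
\[
c_N\{1+(2N/T_N)^{1/2}\}\leq C\{c+c(K/T)^{1/2}\}\leq CK.
\]
In both cases the unselected part of the rectangle has expected squared norm at most $C\eta^2\log n$. There are at most $C\log n$ rectangles, so Step 1 leaves out at most $C\eta^2\log^2n$ in total. Also $|I_1|,|J_1|\leq CK\log^3n$.

For Step 2, condition on $Y^{(1)}$ and apply Lemma \ref{lem:greedy} with $T$, $c$, $\nu=|J_1|$ and $R^2=CK^{-2(\alpha-\delta)}\log n$. The part left out has expected squared norm at most $C\eta^2\log^{5/2}n$. The same bounds hold for the transposed procedures.

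These omitted parts cover $[m]^2\setminus(I\times J)$. Indeed, take $(i,j)$ in this set, with $i\geq j$, say. Then $i>K$, so $(i,j)$ lies in a rectangle of Step 1. If $i\notin I_1$, it is left out there. If $i\in I_1$, then $j\notin J$, so $j>K$ and $j\notin J_2$, and the entry is left out in Step 2.

Finally, $Y^{(3)}$ is independent of $I$ and $J$. By (\ref{eq:ls}), the risk on $I\times J$ is at most $C\eta^2+Cp(|I|+|J|)/n\leq C\eta^2\log^3n$. There are polynomially many selection steps, each examining at most $m^T$ subsets, which gives the running time.

\emph{Part (b).} For all $1\leq p\leq K\leq n$, compute the free-knot estimator with $T=1$, and the thresholding estimator from $Y^{(1)}$ with $m=K^2$. Return the candidate closest to $Y^{(4)}$ on $[2n^2]^2$. Conditionally on the candidates, (\ref{eq:ls}) bounds the risk by a constant times the smallest loss, plus $C(\log n)/n$. If $\gamma\geq2\alpha-\delta$, apply part (a) with $\theta=0$. Otherwise apply the Remark after the proof of Theorem \ref{thm:besov}. $\blacksquare$

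\subsection{Proof of Theorem 4}

We hide one unknown rank-one signal among others that we generate ourselves. An accurate estimator of the sum cannot favor any one summand, so it must recover a good part of the unknown signal.

\emph{Parameters.} There are two cases: $\rho=\rho_\theta$ with $\theta$ admissible, or $\rho=\rho_B$ with $\gamma\leq2\alpha-\delta$ and $\theta=0$. In both, the unrounded scales and $T=n^\theta$ satisfy
\begin{equation}
pT\leq K,\qquad(KT)^{1/2}\leq c,\qquad pT\leq c.\label{eq:regime}
\end{equation}
Suppose that $R(\hat\mu,\F)\leq n^{-\rho-\xi}$ for all large $n$, with $0<\xi\leq1$. Given $N$, let $n$ be the smallest integer for which $K\geq N$. Then $n\geq N$, and $K\leq2N$ for large $N$, so
\begin{equation}
nR(\hat\mu,\F)\leq2pN^{1-\xi}\leq4N^{2-\xi}.\label{eq:assumed}
\end{equation}
Put
\[
\zeta=\xi/8,\qquad\beta=(1+\theta/\kappa)/2-\zeta,\qquad\omega=\theta/\kappa+\zeta,
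\]
and $k=\lfloor N^\beta\rfloor$, $a^2=N^{-\omega}$, $V=a^2k^2/2$. Then $k\leq(NT)^{1/2}N^{-\zeta}$ and $V\sim N^{1-3\zeta}/2$. In particular, $N^{2-\xi}=o(V^2)$.

Let $x=(u,v)$, with $u,v\in\mathbb{R}^N$, be either the random vector in (SP) or the indicator of a uniformly chosen $2k$-subset of $[2N]$. We first construct a consistent test of
\begin{equation}
H_0:X=Z\qquad\text{against}\qquad H_1:X=auv^\top+Z,\label{eq:test}
\end{equation}
where $Z$ is an $N\times N$ standard normal matrix.

\emph{The test.} Following the cloning device of Brennan et al.~(2018), draw an independent standard normal $Z'$ and form $X^\pm=(X\pm Z')/\sqrt2$. Then $X^\pm=B_1+Z^\pm$ with independent standard normal $Z^\pm$, where $B_1=0$ under $H_0$ and $B_1=auv^\top/\sqrt2$ under $H_1$. Let $p'=\lfloor p\rfloor$, generate independent copies $B_2,\ldots,B_{p'}$ of $auv^\top/\sqrt2$, and put $B=\sum_{l\leq p'}B_l$.

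We know the matrix $X^++\sum_{l\geq2}B_l=B+Z^+$. Multiply it by $n^{-1/2}$, use its entries as coefficients on the functions $g_i\otimes g_j$, and add independent white noise of level $n^{-1/2}$ on their orthogonal complement. Given $B$, this is model (\ref{eq:model}) for the surface $n^{-1/2}\mu_B$. The inner products $\langle e_i,g_j\rangle$ are integrals of piecewise polynomials, so the Gaussian array read by the estimator can be sampled in time polynomial in $N$ and in its size. Run the estimator, and define
\[
\hat B_{ij}=n^{1/2}\langle\hat\mu,g_i\otimes g_j\rangle,\qquad S=\Big\langle\hat B-\sum_{l\geq2}B_l,\ X^-\Big\rangle .
\]
We reject $H_0$ if $S>V/2$. With $D=\hat B-B$,
\begin{equation}
S=\|B_1\|^2+\langle D,B_1\rangle+\langle B_1+D,Z^-\rangle.\label{eq:stat}
\end{equation}

\emph{The surface is in the class.} Let $w=\log^2N$. Let $G$ be the event that each $B_l$ has at most $2k$ nonzero rows and $2k$ nonzero columns, that each cell is nonzero in at most $w$ of the $B_l$s, and that each row or column is nonzero in at most $w(1+pk/N)$ of them. The count for a cell is binomial with mean at most $pk^2/N^2\leq2$, by (\ref{eq:regime}). The count for a row or column is binomial with mean at most $pk/N$. Chernoff's inequality and a union bound give $\mathrm{P}(G)\to1$ under both hypotheses.

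On $G$, the number of nonzero entries in a row or column of $B$ is at most
\[
2kw(1+pk/N)\leq2wN^{-\zeta}\{(NT)^{1/2}+pT\}\leq c
\]
for large $N$. Moreover $\|B_l\|^2\leq4V$, so $\|B\|^2/n\leq4wpV/n=o(\eta^2)$. Since $B$ has rank at most $p$, criterion (M) shows that $n^{-1/2}\mu_B\in\F$. Bessel's inequality and (\ref{eq:assumed}) now give, under both hypotheses,
\begin{equation}
\E(\|D\|^21_G)\leq2pN^{1-\xi}=o(V^2).\label{eq:D}
\end{equation}

\emph{Consistency.} The matrix $Z^-$ is independent of $(B_1,D,1_G)$. By (\ref{eq:D}), the last term of (\ref{eq:stat}) is $o_P(V)$. So $S/V\to0$ in probability under $H_0$.

Under $H_1$, the supports of $u$ and $v$ have size $k\{1+o_P(1)\}$, so $\|B_1\|^2/V\to1$ in probability. On $G$, the Cauchy--Schwarz inequality on the support of each $B_l$ gives $\sum_l\langle D,B_l\rangle^2\leq4wV\|D\|^2$. The $B_l$s are independent and identically distributed, $G$ is symmetric in them, and $D$ depends on them only through their sum. Hence
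\[
\E(\langle D,B_1\rangle^21_G)=\frac1{p'}\sum_l\E(\langle D,B_l\rangle^21_G)\leq16wVN^{1-\xi}=o(V^2).
\]
Thus $S/V\to1$ in probability under $H_1$, and the test is consistent. Its running time is polynomial in $N$ and in the running time of $\hat\mu$.

\emph{Part (b).} The block $[N]\times(N,2N]$ of the array in (SP) is an instance of (\ref{eq:test}). Since $\theta\leq\kappa$, we have $0<\beta<1$, and $2\beta-\omega=1-3\zeta<1$. If $\hat\mu$ runs in time $\exp(n^{\theta+o(1)})$, the test runs in time at most $\exp(N^{\omega-\zeta/2})$ for large $N$. This contradicts (SP).

\emph{Part (a).} Now $\theta=0$, so $\beta=1/2-\zeta$ and $a=N^{-\zeta/2}$. We convert a graph into Gaussian data by a variant of the construction of Ma and Wu (2015). Let $\varphi$ be the standard normal density. Put $h(z)=e^{az-a^2/2}-1$ if $|z-a/2|\leq1/(2a)$, and $h(z)=0$ otherwise. Then $|h|<1$. Also $\int h\varphi=0$, because $N(0,1)$ and $N(a,1)$ give equal mass to an interval centered at $a/2$. So $f_\pm=(1\pm h)\varphi$ are densities with average $\varphi$. Since $f_+$ equals the $N(a,1)$ density on that interval, the total variation distance between the two is $o(N^{-2})$. Both $f_\pm$ can be sampled by rejection from $\varphi$, with failure probability $2^{-N}$ after $N$ trials.

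In the block $[N]\times(N,2N]$ of the adjacency matrix, replace each edge by an independent draw from $f_+$ and each non-edge by one from $f_-$. Entries outside the clique become standard normal, and entries inside it have density $f_+$. Under either hypothesis the resulting matrix is within $o(1)$ of (\ref{eq:test}) in total variation. A polynomial-time $\hat\mu$ would therefore give a consistent polynomial-time test for the clique, contradicting (PC). $\blacksquare$

\section*{References}

\begin{description}
\item Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM Journal on Mathematical Analysis}, 24, 246--262.

\item Berthet, Q., and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. In \emph{Proceedings of the 26th Conference on Learning Theory}.

\item Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. arXiv:1806.07508.

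\item Chhor, J., Klopp, O., and Tsybakov, A. B. (2024). Generalized multi-view model: adaptive density estimation under low-rank constraints. arXiv:2404.17209.

\item DeVore, R. A., and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Berlin: Springer-Verlag.

\item Ding, Y., Kunisky, D., Wein, A. S., and Bandeira, A. S. (2024). Subexponential-time algorithms for sparse PCA. \emph{Foundations of Computational Mathematics}, 24, 865--914.

\item Donoho, D. L., and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika}, 81, 425--455.

\item Donoho, D. L., and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. \emph{The Annals of Statistics}, 26, 879--921.

\item Gervini, D. (2012). The functional singular value decomposition for bivariate stochastic processes. arXiv:1211.7336.

\item Guruswami, V., and Sinop, A. K. (2012). Optimal column-based low-rank matrix reconstruction. In \emph{Proceedings of the 23rd ACM--SIAM Symposium on Discrete Algorithms}. arXiv:1104.1732.

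\item Holtzman, G., Soffer, A., and Vilenchik, D. (2020). A greedy anytime algorithm for sparse PCA. In \emph{Proceedings of the 33rd Conference on Learning Theory}.

\item Huang, J. Z., Shen, H., and Buja, A. (2009). The analysis of two-way functional data using two-way regularized singular value decompositions. \emph{Journal of the American Statistical Association}, 104, 1609--1620.

\item Johnstone, I. M., and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. \emph{Journal of the American Statistical Association}, 104, 682--693.

\item Koltchinskii, V., and Rangel, P. (2013). Low rank estimation of smooth kernels on graphs. \emph{The Annals of Statistics}, 41, 604--640.

\item Lee, C., and Wang, M. (2023). Statistical and computational rates in high rank tensor estimation. arXiv:2304.04043.

\item Luo, Y., and Gao, C. (2023). Computational lower bounds for graphon estimation via low-degree polynomials. arXiv:2308.15728.

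\item Ma, Z., and Wu, Y. (2015). Computational barriers in minimax submatrix detection. \emph{The Annals of Statistics}, 43, 1089--1116.

\item Sadhanala, V., Wang, Y.-X., Hu, A. J., and Tibshirani, R. J. (2021). Multivariate trend filtering for lattice data. arXiv:2112.14758.

\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge: Cambridge University Press.

\item Yang, D., Ma, Z., and Buja, A. (2016). Rate optimal denoising of simultaneously sparse and low rank matrices. \emph{Journal of Machine Learning Research}, 17. arXiv:1405.0338.
\end{description}

\end{document}
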